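# Beyond the Joint Divergence: Optimal Jensen–Shannon Risk Bounds for Marginal and Conditional Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Shui et al. bounded the target risk in domain adaptation by the joint Jensen–Shannon divergence, and then split this bound into marginal and conditional shifts. The best bound in terms of the joint divergence is now known. We determine the best bounds in terms of the shifts themselves. For a loss in $[0,1]$ and data factorized into any number of stages, we prove
$$R_{\mathcal T}\le R_{\mathcal S}+\sqrt{8R_{\mathcal S}\mathcal J_\wedge}+2e^{\gamma}\sigma\,\mathcal J_\wedge .$$
Here $\mathcal J_\wedge$ counts each conditional shift only where the domains overlap, and it never exceeds the joint divergence. The numbers $\gamma$ and $\sigma$ are the constants of Euler and Somos, and both coefficients are optimal. When shifts are averaged over the source, we find the exact worst-case target risk for every source risk and every total shift. For two stages, we also find it under separate marginal and conditional budgets.

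## 1 Introduction

Domain adaptation (DA) theory asks how much the risk of a predictor can grow between a source distribution $\mathcal S$ and a target distribution $\mathcal T$. The main theorem of Shui et al. [1] answers this with the Jensen–Shannon divergence, the quantity behind adversarial training. An algorithm acts on marginal and conditional distributions separately, so [1] applies the theorem in a decomposed form.

If only the joint divergence is given, data processing yields the optimal bound [2]. This does not settle the decomposed form, because the Jensen–Shannon divergence is not the sum of its marginal and conditional parts. For an arbitrary number of stages and shifts averaged over one domain, the best tool we know is the Hellinger chain rule with constant 7 [3, 4]. We avoid passing through a joint divergence and solve the extremal problem for the risk directly.

**Theoretical insights.** (I) Conditional shifts matter only on the overlap of the domains, and we find the optimal constants in the resulting bound (Theorem 1). (II) For source-averaged shifts, the worst-case and best-case target risks have explicit formulas (Theorem 2). (III) With one marginal and one conditional budget, the worst case is always a model on two bits (Theorem 3). The optimal joint bound is a special case of this result.

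**Practical implications.** The semantic matching objective of [1] gives class $y$ the weight $\mathcal S(y)+\mathcal T(y)$. Our bound needs only $\min\{\mathcal S(y),\mathcal T(y)\}$. Up to a factor 4, the resulting quantity is equivalent to the joint divergence (Sec. 3.3).

All proofs are in the Appendix.

## 2 DA Theory Based on the Joint Divergence

Logarithms are natural. Put $\mathcal M=(\mathcal S+\mathcal T)/2$ and
$$D_{\rm JS}(\mathcal T\|\mathcal S)=\tfrac12D_{\rm KL}(\mathcal T\|\mathcal M)+\tfrac12D_{\rm KL}(\mathcal S\|\mathcal M).$$
Write $\mathrm{js}(p,q)$ for this divergence between two Bernoulli laws. Fix a hypothesis, let $\ell(z)$ be its loss on an observation $z$, and set $R_{\mathcal D}=\mathbb E_{\mathcal D}\ell$. Unless stated otherwise, $\ell\in[0,1]$. Other bounded losses are covered by rescaling.

Theorem 1 of [1] states that $R_{\mathcal T}\le R_{\mathcal S}+\sqrt{D_{\rm JS}/2}$. The constant needs a correction.

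**Counterexample 1.** Take two distinct point masses with losses 0 and 1. The risk gap is 1, while $D_{\rm JS}=\ln2$, or one bit. The stated bound fails in either unit. The last optimization in its proof actually gives $\sqrt{2D_{\rm JS}}$.

The optimal bound in terms of $R_{\mathcal S}$ and the joint divergence is the data processing inequality [2]:
$$\mathrm{js}(R_{\mathcal S},R_{\mathcal T})\le D_{\rm JS}(\mathcal T\|\mathcal S).\tag{1}$$

### 2.1 The Joint Divergence Is Not the Sum of the Shifts

Let $Z=(Z_1,\dots,Z_k)$ take values in a product of standard Borel spaces. Fix any versions $\mathcal S_i,\mathcal T_i$ of the conditional laws of $Z_i$ given $Z_{<i}$, and put
$$J_i(z_{<i})=D_{\rm JS}\big(\mathcal T_i(\cdot|z_{<i})\,\|\,\mathcal S_i(\cdot|z_{<i})\big).$$
Thus $J_1$ is the marginal shift. Define
$$\mathcal J_{\mathcal S}=\sum_{i=1}^k\mathbb E_{\mathcal S}J_i,\qquad \mathcal J_{\mathcal T}=\sum_{i=1}^k\mathbb E_{\mathcal T}J_i,\qquad \mathcal J_\wedge=\sum_{i=1}^k\int J_i\,d(\mathcal S_{<i}\wedge\mathcal T_{<i}).$$
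The density of $\mathcal S_{<i}\wedge\mathcal T_{<i}$ is the minimum of the two densities of $Z_{<i}$. We call $\mathcal J_\wedge$ the *overlap shift*.

For $k=1$, all three quantities equal the joint divergence. The two directions in Corollary 1 of [1] are $Z=(X,Y)$ and $Z=(Y,X)$. Larger $k$ covers label hierarchies and sequential data.

**Counterexample 2.** Let $Z_1$ be Bernoulli with parameter $\varepsilon$ under $\mathcal S$ and $2\varepsilon$ under $\mathcal T$. Let $Z_2=0$ under $\mathcal S$, $Z_2=Z_1$ under $\mathcal T$, and $\ell=Z_2$. Up to $O(\varepsilon^2)$,
$$R_{\mathcal S}=0,\quad R_{\mathcal T}=2\varepsilon,\quad 2D_{\rm JS}=\varepsilon\ln8,\quad 2\mathcal J_{\mathcal S}=2\mathcal J_\wedge=\varepsilon\ln\tfrac{64}{27}.$$
Substituting $\mathcal J_{\mathcal S}$ into (1) would give $R_{\mathcal T}\le1.25\varepsilon$ for small $\varepsilon$, which is false.

## 3 Optimal DA Bounds and Theoretical Insights

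### 3.1 Upper and Lower Bounds on the Target Risk

Let $\gamma$ be Euler's constant and let $\sigma=\prod_{n\ge1}n^{2^{-n}}$ be Somos' constant. Set
$$K=e^\gamma\sigma=2.9595\ldots$$

**Theorem 1 (Overlap Bound).** *For every $k$,*
$$R_{\mathcal T}\le R_{\mathcal S}+\sqrt{8R_{\mathcal S}\mathcal J_\wedge}+2K\mathcal J_\wedge,\qquad \mathcal J_\wedge\le\min\{D_{\rm JS}(\mathcal T\|\mathcal S),\mathcal J_{\mathcal S},\mathcal J_{\mathcal T}\}.$$
*In a bound valid for all $k$, neither $8$ nor $2K$ can be lowered. This remains so if the other constant is increased arbitrarily and $\mathcal J_\wedge$ is replaced by $\mathcal J_{\mathcal S}$.*

To compare with earlier work, write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Lemma D.2 of [4] states that $H^2(\mathcal T,\mathcal S)\le7\sum_i\mathbb E_{\mathcal S}H^2(\mathcal T_i,\mathcal S_i)$. It is also known (see [5, App. A.4]) that
$$(\ln2)\,H^2(P,Q)\le2D_{\rm JS}(P\|Q).\tag{2}$$
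Together with $(\sqrt{R_{\mathcal T}}-\sqrt{R_{\mathcal S}})^2\le H^2(\mathcal T,\mathcal S)$, these give
$$R_{\mathcal T}\le R_{\mathcal S}+\sqrt{80.8\,R_{\mathcal S}\mathcal J_{\mathcal S}}+20.2\,\mathcal J_{\mathcal S}.$$
Theorem 1 lowers these constants to their optimal values $8$ and $5.919\ldots$, and it uses a smaller shift. The ratio $\mathcal J_{\mathcal S}/\mathcal J_\wedge$ is unbounded: for i.i.d. coordinates, $\mathcal J_{\mathcal S}$ grows linearly in $k$ while $\mathcal J_\wedge\le\ln2$.

Theorem 1 can also beat the optimal joint bound. In Counterexample 2, inequality (1) gives $R_{\mathcal T}\le(3+o(1))\varepsilon$, while Theorem 1 gives $R_{\mathcal T}\le2.56\varepsilon$ for small $\varepsilon$.

For source-averaged shifts we obtain the whole extremal curve. Let $0\le r<1$ and $0<2\delta<(1-r)\ln2$. Let $c>0$ be the unique solution of
$$\ln(2-e^{-c})-r\ln(2-e^{-c/r})=2\delta,\tag{3}$$
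with the convention $c/0=\infty$. Define
$$\Phi(r,\delta)=\exp\left(-\int_c^{c/r}\frac{dv}{v(2e^v-1)}\right).\tag{4}$$
In the remaining cases, set $\Phi(r,0)=r$, and $\Phi(r,\delta)=1$ when $2\delta\ge(1-r)\ln2$.

**Theorem 2 (Exact Upper and Lower Bounds).** *If $R_{\mathcal S}=r$ and $\mathcal J_{\mathcal S}\le\delta$, then*
$$1-\Phi(1-r,\delta)\le R_{\mathcal T}\le\Phi(r,\delta).$$
*For every $r\in[0,1]$ and $\delta\ge0$, the two ends are the infimum and supremum of $R_{\mathcal T}$ over all $k$ and all such instances. Binary coordinates and a zero-one loss suffice to approach them.*

Exchanging the domains gives the corresponding result for $\mathcal J_{\mathcal T}$.

### 3.2 Marginal and Conditional Shifts in Both Directions

Now take $k=2$, with either $Z=(X,Y)$ or $Z=(Y,X)$, and give each shift its own budget.

**Theorem 3 (Exact Two-Stage Bound).** *Let $r,\delta_1,\delta_2\ge0$. Among all instances with $R_{\mathcal S}\le r$, $J_1\le\delta_1$ and $\mathbb E_{\mathcal S}J_2\le\delta_2$, the largest target risk is*
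$$\Phi_2(r,\delta_1,\delta_2)=\max\big\{q_1q_2:\ p_1p_2\le r,\ \ \mathrm{js}(p_1,q_1)\le\delta_1,\ \ p_1\,\mathrm{js}(p_2,q_2)\le\delta_2\big\},$$
*where $p_1,p_2,q_1,q_2$ range over $[0,1]$.*

Setting $\delta_2=0$ recovers the optimal upper bound given by (1). In the worst case, the marginal shift inflates a single subpopulation. That subpopulation carries all the source error and all the conditional shift.

In [1], conditional shifts are averaged over both domains. We find the optimal constant for this convention too, and the loss may be unbounded.

**Theorem 4 (Two-Domain Averaging).** *For every $k$ and every $\ell\in L^2(\mathcal M)$,*
$$(R_{\mathcal T}-R_{\mathcal S})^2\le4\operatorname{Var}_{\mathcal M}(\ell)\,(\mathcal J_{\mathcal S}+\mathcal J_{\mathcal T}).$$
*In particular, if $k=2$ and the loss lies in an interval of length $G$, then*
$$|R_{\mathcal T}-R_{\mathcal S}|\le G\sqrt{2J_1+(\mathbb E_{\mathcal S}J_2+\mathbb E_{\mathcal T}J_2)}.$$
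*Neither the marginal coefficient $2$ nor the conditional coefficient $1$ can be lowered.*

### 3.3 Applications

#### 3.3.1 Application I: A Two-Sided Chain Rule

**Theorem 5.** *For every $k$,*
$$\mathcal J_\wedge\le D_{\rm JS}(\mathcal T\|\mathcal S)\le4\mathcal J_\wedge,\qquad H^2(\mathcal T,\mathcal S)\le4\sum_i\int H^2(\mathcal T_i,\mathcal S_i)\,d(\mathcal S_{<i}\wedge\mathcal T_{<i}).$$

The Hellinger inequality improves both the constant and the weights in [4]. The first pair of inequalities shows that $\mathcal J_\wedge$ decomposes the joint divergence with no loss depending on $k$. It also shows that $\mathcal J_\wedge$ is at most a factor 4 below the joint divergence.

#### 3.3.2 Application II: Semantic Conditional Matching

Let $g$ be a feature map through which the predictor factors, and take $Z=(Y,g(X))$ with discrete labels. Theorem 1 holds with
$$\mathcal J_\wedge=D_{\rm JS}(\mathcal T(y)\|\mathcal S(y))+\sum_y\min\{\mathcal S(y),\mathcal T(y)\}\,D_{\rm JS}\big(\mathcal T(g(x)|y)\|\mathcal S(g(x)|y)\big).$$
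A class that is absent from either domain contributes no conditional term. This matters in open set and partial DA, where one of the two conditionals of such a class is undefined.

## 4 Related Work

Classical DA bounds use hypothesis-dependent discrepancies [6], which were later extended to $f$-divergences [7, 8]. These can be estimated from unlabeled data, but they carry an ideal joint risk term and are not comparable with ours. Square-root Jensen–Shannon bounds also appear in generalization theory [9]. The case $k=1$ of Theorem 4 follows from an inequality of Topsøe [10].

The Hellinger chain rule is due to Jayram [3], and Foster et al. [4] give the one-domain form quoted above. Subadditivity results for Bayesian networks [5, 11] use joint marginals of neighborhoods, whereas we use conditional shifts.

Our method for Theorems 1 and 2 comes from model-independent pricing of variance swaps. Kahalé [12] and Hobson and Klimmek [13] bound sums over the steps of a martingale with a prescribed terminal law, using a potential whose tangent gaps are dominated by the step cost. The extremal martingales of [13] stop after a single jump. We borrow both ideas. What we add is the explicit Jensen–Shannon potential that solves the risk problem, where the terminal law is free, and its validity under overlap weights. Theorem 3 combines a standard concave envelope argument with a curvature computation.

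## 5 Conclusion

We obtained the optimal constants for an overlap-weighted Jensen–Shannon risk bound. For source-averaged shifts, we determined the worst-case risk exactly, both for two stages and for an unrestricted number of stages. All results concern population quantities. We have not determined the exact curve for a fixed $k\ge3$, the exact curve for $\mathcal J_\wedge$, or the best upper constants in Theorem 5.

## Appendix A: Notation and the Potential Function

For $a,b\ge0$, with $0\ln0=0$ and $\varphi(0,0)=0$, put
$$\varphi(a,b)=a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b},\qquad F(\zeta)=\varphi(1,\zeta).$$
Then $F'(\zeta)=\ln\frac{2\zeta}{1+\zeta}$ and $\zeta^2F''(\zeta)=\frac{\zeta}{1+\zeta}$.

An unsubscripted $\mathbb E$ refers to the law of $Z$ generated by the kernels $(\mathcal S_i+\mathcal T_i)/2$, and $\mathbb E_i$ conditions on $Z_{<i}$. Let $a_i,b_i$ be jointly measurable densities of $\mathcal S_i,\mathcal T_i$ relative to these kernels. Then
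$$a_i+b_i=2,\qquad \mathbb E_ia_i=\mathbb E_ib_i=1,\qquad \mathbb E_i\varphi(a_i,b_i)=2J_i.$$
The products $s_i=\prod_{j\le i}a_j$ and $t_i=\prod_{j\le i}b_j$ are the source and target densities of $Z_{\le i}$, with $s_0=t_0=1$. In particular,
$$\mathcal J_\wedge=\sum_i\mathbb E[\min(s_{i-1},t_{i-1})J_i].$$

### A.1 Construction

For $\theta\ge0$, define
$$\xi(\theta)=\frac1{2e^\theta-1},\qquad \psi(\theta)=\theta-\ln(2-e^{-\theta}),\qquad \Lambda(\theta)=\exp\int_0^\theta\frac{1-\xi(v)}v\,dv.$$
We have $\psi'=1-\xi$ and $\psi''=\xi(1+\xi)\le2$, so $\psi(\theta)\le\theta^2$. As $\theta\to0$, $\psi(\theta)\sim\theta^2$ and $\Lambda(\theta)-1\sim2\theta$.

Since $F$ is convex and $F'(\xi(\theta))=-\theta$, substitution gives
$$\psi(\theta)=\max_{\zeta\ge0}\{\theta(1-\zeta)-F(\zeta)\}=\theta\psi'(\theta)-F(\xi(\theta)).\tag{5}$$

Expand $\xi(v)=\sum_{n\ge1}2^{-n}e^{-nv}$ and use the classical identity
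$$\int_0^\theta\frac{1-e^{-nv}}v\,dv=\ln(n\theta)+\gamma+\int_\theta^\infty\frac{e^{-nv}}v\,dv.$$
Summing with weights $2^{-n}$ yields
$$\Lambda(\theta)=K\theta\exp\int_\theta^\infty\frac{\xi(v)}v\,dv.\tag{6}$$
Thus $\Lambda$ increases from 1 to $\infty$, and $\Lambda(\theta)/\theta\to K$.

Define the potential $W:[0,\infty)\to[0,\infty)$ by
$$W=0\ \text{ on }[0,1],\qquad W(\Lambda(\theta))=\psi(\theta).$$
At $x=\Lambda(\theta)>1$, differentiation gives
$$xW'(x)=\theta,\qquad \kappa(x):=x^2W''(x)=\frac{\theta}{1-\xi(\theta)}-\theta=\frac{\theta}{2(e^\theta-1)}.$$
Hence $W$ is convex and $C^1$, and $\kappa$ decreases from $1/2$ on $(1,\infty)$. Also $W(x)/x\to1/K$ as $x\to\infty$.

### A.2 The One-Step Inequality

**Lemma 1.** *For all $x,\zeta\ge0$,*
$$W(x\zeta)\le W(x)+xW'(x)(\zeta-1)+\min(1,x)F(\zeta).$$

*Proof.* First let $x=\Lambda(\theta)\ge1$, and set
$$f(\zeta)=F(\zeta)+\psi(\theta)+\theta(\zeta-1)-W(x\zeta).$$
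On $[0,1/x]$ the last term vanishes, so $f\ge0$ there by (5). On $(1/x,\infty)$,
$$\zeta^2f''(\zeta)=\frac{\zeta}{1+\zeta}-\kappa(x\zeta).$$
This expression is increasing, and it is positive for $\zeta>1$. So there is $\zeta_*\in[1/x,1]$ such that $f$ is concave on $[1/x,\zeta_*]$ and convex on $[\zeta_*,\infty)$.

Since $f(1)=f'(1)=0$, we have $f\ge0$ on the convex part. Then $f$ is nonnegative at both ends of the concave part, and hence throughout it.

Now let $x<1$. Convexity, $W(0)=0$ and the case $x=1$ give $W(x\zeta)\le xW(\zeta)\le xF(\zeta)$. This is the claim, because $W(x)=W'(x)=0$. ∎

### A.3 Summing over Stages

Let $U(s,t)=sW(t/s)$ for $s>0$, and $U(0,t)=t/K$. This closed perspective of $W$ is nonnegative, continuous, convex and positively homogeneous on $[0,\infty)^2$.

**Lemma 2.** *For every $\omega\ge1$,*
$$U(R_{\mathcal S},\omega R_{\mathcal T})\le W(\omega)+2\sum_i\mathbb E[\min(s_{i-1},\omega t_{i-1})J_i].$$

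*Proof.* For $s,a>0$, apply Lemma 1 with $x=t/s$ and $\zeta=b/a$, and multiply by $sa$:
$$U(sa,tb)\le aU(s,t)+tW'(t/s)(b-a)+\min(s,t)\varphi(a,b).$$
By continuity this also holds for $a=0$. For $s=0$ we have $U(0,tb)=bU(0,t)$. In all cases, taking conditional expectations gives
$$\mathbb E_iU(s_i,\omega t_i)\le U(s_{i-1},\omega t_{i-1})+2\min(s_{i-1},\omega t_{i-1})J_i.$$
Take expectations and sum over $i$, starting from $U(1,\omega)=W(\omega)$. Finally, Jensen's inequality and homogeneity give
$$U(R_{\mathcal S},\omega R_{\mathcal T})=U(\mathbb E[\ell s_k],\mathbb E[\ell\omega t_k])\le\mathbb E[\ell\,U(s_k,\omega t_k)]\le\mathbb E\,U(s_k,\omega t_k).\qquad∎$$

## Appendix B: Exact Upper and Lower Bounds (Theorem 2)

For $0\le r<1$ and $c>0$, let $2\delta(r,c)$ be the left side of (3), and let $u(r,c)$ be the right side of (4). The derivative of $2\delta(r,c)$ in $c$ is $\xi(c)-\xi(c/r)>0$. Its limits at $0$ and $\infty$ are $0$ and $(1-r)\ln2$. So (3) has a unique solution.

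For $r>0$, equation (6) and the definition of $\psi$ give
$$u(r,c)=\frac{r\Lambda(c/r)}{\Lambda(c)},\qquad 2\delta(r,c)=r\psi(c/r)-\psi(c).\tag{7}$$
For $r=0$ they give $u(0,c)=Kc/\Lambda(c)$ and $2\delta(0,c)=c-\psi(c)$.

**Validity.** Suppose $R_{\mathcal S}=r$ and $\mathcal J_{\mathcal S}\le\delta(r,c)$. Lemma 2 with $\omega=\Lambda(c)$ gives
$$U(r,\omega R_{\mathcal T})\le\psi(c)+2\delta(r,c)=U(r,\omega u(r,c)).$$
The function $U(r,\cdot)$ is strictly increasing wherever it is positive. Therefore $R_{\mathcal T}\le u(r,c)$. If $\delta=0$, taking $\omega=1$ gives $R_{\mathcal T}\le r$. The case $\Phi=1$ needs no proof.

**Sharpness.** Fix $0<r<1$ and $c>0$. Put
$$\rho_i=1-\frac{i(1-r)}k,\qquad h_i=1-\frac{\rho_i}{\rho_{i-1}},\qquad \xi_i=\xi(c/\rho_{i-1}).$$
Take binary coordinates. If all earlier coordinates equal 1, let $Z_i=0$ with probability $h_i$ under $\mathcal S$ and $\xi_ih_i$ under $\mathcal T$. After a zero, both domains output only zeros. Let $\ell=Z_k$.

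Then $R_{\mathcal S}=r$ and $\rho_{i-1}h_i=(1-r)/k$. In particular $h_i=O(1/k)$ uniformly in $i$. As $k\to\infty$,
$$R_{\mathcal T}=\prod_i(1-\xi_ih_i)\longrightarrow\exp\left(-\int_r^1\frac{\xi(c/\rho)}\rho\,d\rho\right)=u(r,c).$$
Since $\varphi(1-h_i,1-\xi_ih_i)=O(k^{-2})$, we also have
$$2\mathcal J_{\mathcal S}=\sum_i\rho_{i-1}h_iF(\xi_i)+O(1/k)\longrightarrow\int_r^1F(\xi(c/\rho))\,d\rho=2\delta(r,c).$$
The last equality follows from (7), because (5) gives $\frac d{d\rho}[\rho\psi(c/\rho)]=-F(\xi(c/\rho))$.

For $r=0$, run this construction with a small $r'>0$. Append a coordinate equal to 0 under $\mathcal S$ and to $Z_k$ under $\mathcal T$, and use it as the loss. The source risk becomes 0, the target risk is unchanged, and $\mathcal J_{\mathcal S}$ grows by $r'\ln2$. Letting $r'\to0$ approaches the pair $(u(0,c),\delta(0,c))$.

Thus the supremum of $R_{\mathcal T}$ is at least $u(r,c)$ whenever $\delta(r,c)<\delta$. Let $c$ increase to the solution of (3). If $2\delta\ge(1-r)\ln2$, let $c\to\infty$ instead, so that $u(r,c)\to1$. The cases $\delta=0$ and $r=1$ are attained with identical domains.

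The lower bound and its sharpness follow by replacing $\ell$ with $1-\ell$. ∎

## Appendix C: The Overlap Bound (Theorem 1)

**The risk bound.** We have
$$\frac{\Lambda''}{\Lambda'}=\xi\left(\frac{1+\xi}{1-\xi}-\frac1\theta\right)=\xi\left(\frac1{1-e^{-\theta}}-\frac1\theta\right)\ge0.$$
So $\Lambda$ is convex with asymptotic slope $K$, and $\Lambda(\theta)\le1+K\theta$. Using $\psi\le\theta^2$, we get
$$\Lambda'=\psi'\Lambda/\theta\le\psi'(\psi^{-1/2}+K).$$
Integration gives
$$\Lambda\le1+2\sqrt\psi+K\psi.\tag{8}$$

Lemma 2 with $\omega=1$ reads $U(R_{\mathcal S},R_{\mathcal T})\le2\mathcal J_\wedge$. If $R_{\mathcal S}=0$, this is the claim. If $R_{\mathcal T}\le R_{\mathcal S}$, there is nothing to prove. Otherwise write $R_{\mathcal T}/R_{\mathcal S}=\Lambda(\theta)$. Then $R_{\mathcal S}\psi(\theta)\le2\mathcal J_\wedge$, and multiplying (8) by $R_{\mathcal S}$ gives the bound.

**Comparison of the shifts.** The inequalities $\mathcal J_\wedge\le\mathcal J_{\mathcal S}$ and $\mathcal J_\wedge\le\mathcal J_{\mathcal T}$ are immediate.

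For the third, fix a history with $(s_{i-1},t_{i-1})=(s,t)\ne(0,0)$, and let $\pi=s/(s+t)$. With $h_b$ the binary entropy, $\varphi(s,t)=(s+t)(\ln2-h_b(\pi))$. Hence
$$\mathbb E_i\varphi(s_i,t_i)-\varphi(s,t)=(s+t)I(\pi).$$
Here $I(\pi)$ is the mutual information between $Z_i$ and a bit that selects $\mathcal S_i$ with probability $\pi$ and $\mathcal T_i$ otherwise.

The function $I$ is concave, vanishes at 0 and 1, and equals $J_i$ at $1/2$. So the increment is at least $2\min(s,t)J_i$. Taking expectations and summing gives $2D_{\rm JS}=\mathbb E\varphi(s_k,t_k)\ge2\mathcal J_\wedge$.

**Optimality.** Suppose that $R_{\mathcal T}\le R_{\mathcal S}+\sqrt{C_1R_{\mathcal S}\mathcal J_{\mathcal S}}+C_2\mathcal J_{\mathcal S}$ always holds. Apply this to the instances of Appendix B with $c=\theta r$. Let $k\to\infty$, divide by $r$, and let $r\to0$. By (7),
$$\Lambda(\theta)\le1+\sqrt{C_1\psi(\theta)/2}+C_2\psi(\theta)/2\qquad\text{for all }\theta>0.$$
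Letting $\theta\to0$ gives $C_1\ge8$. Letting $\theta\to\infty$ gives $C_2\ge2K$. ∎

## Appendix D: The Exact Two-Stage Bound (Theorem 3)

Call $(R_{\mathcal S},J_1,\mathbb E_{\mathcal S}J_2)$ the *cost vector* of an instance.

In a *two-bit model*, $Z_1$ is Bernoulli with parameter $p_1$ under $\mathcal S$ and $q_1$ under $\mathcal T$. Given $Z_1=1$, the bit $Z_2$ has parameter $p_2$ or $q_2$ respectively. Given $Z_1=0$, it is 0. The loss is $Z_2$. Such a model has target risk $q_1q_2$ and cost vector
$$\big(p_1p_2,\ \mathrm{js}(p_1,q_1),\ p_1\mathrm{js}(p_2,q_2)\big).$$
So the value $\Phi_2$ is attained. The converse rests on the following lemma.

**Lemma 3.** *For every $m\in(0,\infty)^3$, a two-bit model maximizes*
$$R_{\mathcal T}-m\cdot(R_{\mathcal S},J_1,\mathbb E_{\mathcal S}J_2)$$
*over all instances. All maximizers have the same target risk and cost vector.*

*Proof.* Write $m=(\lambda,2\nu_1,2\nu_2)$.

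*Step 1: the second stage.* For $x\ge0$, define the convex function
$$V(x)=\max_{p,q\in[0,1]}\{xq-\lambda p-2\nu_2\,\mathrm{js}(p,q)\}.$$
Put $y=x/\nu_2$, $A=1/(e^y-1)$ and $B=1/(1-e^{-\lambda/\nu_2})>1$, with $A=\infty$ at $x=0$. With $\mathrm{kl}$ the Bernoulli KL divergence,
$$2\,\mathrm{js}(p,q)=\min_{w\in[0,1]}\{\mathrm{kl}(p\|w)+\mathrm{kl}(q\|w)\}.$$
Maximizing first over $p$ and $q$ by the Gibbs variational principle gives
$$V(x)=\nu_2\max_{w\in[0,1]}\{\ln(1+w/A)+\ln(1-w/B)\}.$$
The unique maximizer $w$ is $(B-A)/2$, clipped to $[0,1]$. Given $w$, the Gibbs maximizers $p,q$ are unique. So the original maximizer $(p,q)$ is unique, and $V$ is $C^1$ with $V'=q$.

Let $x_->0$ be the point where $A=B$. On $[0,x_-]$ we have $V=0$ and $(p,q)=(0,0)$. Where $0<w<1$,
$$q=\frac{w(1+A)}{A+w}=\frac{(B-A)(1+A)}{A+B}.$$
Since $dA/dy=-A(1+A)=-1/(4\sinh^2(y/2))$, differentiation gives
$$x^2V''(x)=\nu_2\left(\frac{y/2}{\sinh(y/2)}\right)^2\left(1-\frac{2B(B-1)}{(A+B)^2}\right).$$
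Both bracketed factors decrease in $x$, and the second is nonnegative because $V$ is convex. If $w$ reaches 1, then $V''=0$ from that point on. Therefore $x^2V''(x)$ is nonincreasing on $(x_-,\infty)$ and tends to 0.

*Step 2: the first stage.* Let $f=V-\nu_1F$. Then
$$x^2f''(x)=x^2V''(x)-\nu_1\frac{x}{1+x}.$$
This is negative on $(0,x_-)$, strictly decreasing on $(x_-,\infty)$, and eventually negative. So there is $x_*\ge x_-$ such that $f$ is strictly concave on $[0,x_-]$ and on $[x_*,\infty)$, and strictly convex between them. Consequently, an affine majorant touches $f$ in at most two points. If it touches in two, the smaller lies in $[0,x_-]$.

Put $\beta_\infty=1-\nu_1\ln2$. Since $x-\lambda\le V(x)\le x$, we have
$$f(x)=\beta_\infty x+\nu_1\ln x+O(1)\qquad(x\to\infty).$$
The convex function $\beta\mapsto\max_{x\ge0}\{f(x)-\beta(x-1)\}$ is thus finite on $(\beta_\infty,\infty)$ and tends to infinity at both ends. At a minimizer $\beta$, zero is a subgradient, so 1 lies in the convex hull of the maximizing points $x$. We obtain a majorant $\alpha+\beta x\ge f(x)$, with $\beta>\beta_\infty$, whose contact set has 1 in its convex hull.

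*Step 3: arbitrary instances.* Let $p(Z_1)$ and $q(Z_1)$ be the conditional source and target risks. By (1), $J_2\ge\mathrm{js}(p,q)$. The objective equals
$$\mathbb E\big[t_1q-\lambda s_1p-2\nu_2s_1J_2-\nu_1\varphi(s_1,t_1)\big].$$
Where $s_1>0$, the integrand is at most $s_1f(t_1/s_1)\le\alpha s_1+\beta t_1$. Where $s_1=0$, it is at most $\beta_\infty t_1<\beta t_1$. So the objective is at most $\alpha+\beta$.

Equality forces $s_1>0$ almost surely, with $t_1/s_1$ in the contact set. The source law of this ratio is then determined, since it has mean 1 and lives on at most two given points. Equality also forces $(p,q)$ to be the unique maximizer of Step 1 at $x=t_1/s_1$, and $J_2=\mathrm{js}(p,q)$. This determines the target risk and the cost vector.

*Step 4: attainment.* If 1 is a contact point, take $p_1=q_1=1$ and let $(p_2,q_2)$ attain $V(1)$. Otherwise the contact points satisfy $x_0<1<x_1$, and $V(x_0)=0$. Take
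$$p_1=\frac{1-x_0}{x_1-x_0},\qquad q_1=p_1x_1,$$
and let $(p_2,q_2)$ attain $V(x_1)$. In both cases the two-bit model has objective $\alpha+\beta$. ∎

*Proof of Theorem 3.* Let $\Phi^*(v)$ be the supremum of $R_{\mathcal T}$ over instances with cost vector at most $v=(r,\delta_1,\delta_2)$. This function is nondecreasing. It is also concave: mix two instances using a label that has the same law in both domains, and include the label in $Z_1$. This averages the risks and both shifts.

First let $v\in(0,\infty)^3$ with $\Phi^*(v)<1$, and let $m$ be a supergradient at $v$. Increasing any one coordinate of $v$ far enough makes $\Phi^*=1$. So every coordinate of $m$ is positive.

Let $L(m)$ be the maximum in Lemma 3, attained with target risk $u_m$ and cost vector $v_m$. It is a maximum of affine functions of $m$ over a compact set of coefficients, with a unique maximizing coefficient vector. Hence $L$ is differentiable at $m$, with gradient $-v_m$.

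For all positive $m'$ we have $L(m')\ge\Phi^*(v)-m'\cdot v$. Equality holds at $m'=m$, because
$$L(m)=u_m-m\cdot v_m\le\Phi^*(v_m)-m\cdot v_m\le\Phi^*(v)-m\cdot v.$$
So $-v$ is a subgradient of $L$ at $m$. It follows that $v=v_m$ and $\Phi^*(v)=u_m\le\Phi_2(v)$.

Next let $v$ be positive with $\Phi^*(v)=1$. The map $\tau\mapsto\Phi^*(\tau v)$ is continuous for $\tau>0$ by concavity, and it tends to 0 as $\tau\to0$ by Theorem 1. So on $(0,1)$ it takes values below 1 and arbitrarily close to 1. At such points $\Phi_2(v)\ge\Phi_2(\tau v)=\Phi^*(\tau v)$. Hence $\Phi_2(v)=1$.

Finally, for any $v\ge0$ and $\varepsilon>0$, we now have $\Phi^*(v)\le\Phi_2(v+(\varepsilon,\varepsilon,\varepsilon))$. By compactness of $[0,1]^4$ and continuity of $\mathrm{js}$, the right side tends to $\Phi_2(v)$ as $\varepsilon\to0$. ∎

## Appendix E: Two-Domain Averaging and the Chain Rule (Theorems 4 and 5)

Let $\Delta(s,t)=(s-t)^2/(s+t)=s+t-4st/(s+t)$, with $\Delta(0,0)=0$. Put $\bar\Delta=\mathbb E\Delta(s_k,t_k)$.

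Fix a history with $(s_{i-1},t_{i-1})=(s,t)$, and abbreviate $a=a_i$, $b=b_i$. If $st=0$, the conditional expected increment of $\Delta$ is zero. Otherwise put $\pi=s/(s+t)$ and $\bar\pi=1-\pi$. The identity
$$\bar\pi a+\pi b-\frac{ab}{\pi a+\bar\pi b}=\frac{\pi\bar\pi(a-b)^2}{\pi a+\bar\pi b}$$
gives
$$\mathbb E_i\Delta(s_i,t_i)-\Delta(s,t)=\frac{4st}{s+t}\,\mathbb E_i\frac{\pi\bar\pi(a-b)^2}{\pi a+\bar\pi b}.\tag{9}$$

We also use the series $\varphi(1+d,1-d)=\sum_{n\ge1}\frac{d^{2n}}{n(2n-1)}$ for $|d|\le1$. Its coefficients sum to $2\ln2$, and $n(2n-1)\le6^{n-1}$. Therefore
$$\frac{d^2}{1-d^2/6}\le\varphi(1+d,1-d)\le(2\ln2)\,d^2.\tag{10}$$

*Proof of Theorem 4.* Write $a=1+d$, $b=1-d$ and $\pi=(1+\eta)/2$. The right side of (9) becomes
$$(s+t)\,\mathbb E_i\frac{(1-\eta^2)^2d^2}{1+\eta d}.$$
We claim that
$$(1-\eta^2)^2(1-d^2/6)\le1-\eta d\qquad\text{for }\eta,d\in[0,1].\tag{11}$$
With $N=(1-\eta^2)^2$, this says that $Q(d)=Nd^2/6-\eta d+1-N$ is nonnegative on $[0,1]$.

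- If $\eta\le0.3$, then $N(2-\eta^2)\ge0.8281\cdot1.91>3/2$. So the discriminant $\eta^2[1-\frac23N(2-\eta^2)]$ is nonpositive.
- If $\eta\ge0.3$, then $N\le3\eta$, so $Q$ is nonincreasing on $[0,1]$. Since $(1-\eta)(1+\eta)^2\le32/27$, we have $Q(1)=(1-\eta)[1-\frac56(1-\eta)(1+\eta)^2]\ge0$.

Apply (11) to $|\eta|$ and $|d|$, and then use (10). The increment (9) is at most $2(s+t)J_i$. Summing gives $\bar\Delta\le2(\mathcal J_{\mathcal S}+\mathcal J_{\mathcal T})$. By Cauchy–Schwarz,
$$(R_{\mathcal T}-R_{\mathcal S})^2=\big(\mathbb E[(t_k-s_k)(\ell-R_{\mathcal M})]\big)^2\le2\bar\Delta\operatorname{Var}_{\mathcal M}(\ell).$$
This proves the first inequality. The second follows from $\operatorname{Var}_{\mathcal M}(\ell)\le G^2/4$.

For optimality, let one coordinate be Bernoulli with parameters $1/2\mp\varepsilon$ in the two domains, and use it as the loss. Keep the other coordinate constant. The risk gap is $2\varepsilon$, and the shift in that coordinate is $2\varepsilon^2+O(\varepsilon^4)$. Placing it first or second shows that each coefficient is necessary. ∎

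*Proof of Theorem 5.* The inequality $\mathcal J_\wedge\le D_{\rm JS}$ was proved in Appendix C.

By Cauchy–Schwarz, $\pi\bar\pi(\sqrt a+\sqrt b)^2\le\pi a+\bar\pi b$. Also $st/(s+t)\le\min(s,t)$. So (9) is at most $4\min(s,t)H^2(\mathcal T_i,\mathcal S_i)$. Summing and applying (2),
$$\bar\Delta\le4\sum_i\int H^2(\mathcal T_i,\mathcal S_i)\,d(\mathcal S_{<i}\wedge\mathcal T_{<i})\le\frac8{\ln2}\mathcal J_\wedge.$$
The Hellinger claim follows from $(\sqrt s-\sqrt t)^2\le\Delta(s,t)$. By (10) and homogeneity, $\varphi\le(\ln2)\Delta$. Hence $2D_{\rm JS}\le(\ln2)\bar\Delta\le8\mathcal J_\wedge$. ∎
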